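\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Parity Law for Finite-State Control of\\ s-Rectangular Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal policy of an \texttt{s}-rectangular $L_p$ robust Markov Decision Process (MDP) can have irrational probabilities even when the model is rational. We ask whether a machine with finitely many states can still be exactly optimal. For rational $p$, when episodes are repeated or rewards are averaged, this is possible in every rational instance if and only if $p$ is a ratio of odd integers. Thus it is always possible for $p=3$ and $p=5/3$, and can fail for $p=2$ and $p=3/2$. The machine can be deterministic, because it draws the probabilities it needs from the adversary's kernel. We derive this from a criterion that decides each instance through the real algebraic conjugates of the worst kernel.
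\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes an agent that acts in a random environment with a known transition kernel. In practice the kernel is only known approximately. In a robust MDP, an adversary chooses it from an uncertainty set, and the agent maximizes its worst-case performance \cite{iyengar,nilim}.

For \texttt{sa}-rectangular sets, a deterministic table of actions is optimal. For the less conservative \texttt{s}-rectangular sets, the agent may have to randomize \cite{wiesemann}. Kumar, Levy, Wang and Mannor \cite{kumar} found this randomization explicitly for $L_p$ balls: the probability of an action is proportional to the $(p-1)$-th power of the positive part of its advantage. These probabilities are in general irrational, and rounding them loses optimality.

In this work, we ask whether any \emph{finite} mechanism is exactly optimal. We allow finitely many memory states and coins with rational bias. It may seem that such a controller cannot produce irrational frequencies. However, the frequencies have to be exact only against the worst kernel, and that kernel is itself irrational. The controller can therefore use the transitions it observes as coins. For $p=3$, for example, the optimal probabilities are proportional to the squares of the adversary's perturbations.

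We determine exactly when this succeeds. The controller cannot distinguish algebraically between the worst kernel and its conjugates, so at a conjugate kernel it must play the conjugate policy. This is impossible if the conjugate policy has a negative entry. We prove that this is the only obstruction, and that in its absence a deterministic controller is optimal. For $p=n/k$ in lowest terms, the obstruction is absent from all instances precisely when $n$ and $k$ are odd.

In addition, we show that two hypotheses are needed. The data must be rational, and in the discounted case the memory must be kept between episodes. Within a single discounted episode, finite controllers suffice for all rational instances only when $p=1$ or $p=\infty$.

\textbf{Related Work.} Recent work on \texttt{s}-rectangular and $L_p$ models studies the cost of computing a solution \cite{ho,asadi}. Our question is about executing one. Wang, Si, Blanchet and Zhou \cite{wang} showed that history helps a deterministic agent against a fixed kernel, and gave learning policies that are asymptotically optimal as the horizon grows. The closest work is by Grand-Cl\'ement and Vieille \cite{gcv}, who obtain Blackwell $\epsilon$-optimal automata for certain classes of games and robust MDPs. These guarantees are approximate. We treat exact optimality with finite memory, and our condition is both necessary and sufficient. Whether \emph{stationary} optimal strategies lie in the field of the data is the classical orderfield question for stochastic games \cite{orderfield}.

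We borrow four ideas. The rank-one form of the worst kernel is from \cite{kumarpg}. Replacing a rational coin by a cyclic counter is standard \cite{ross,holroyd}. Determinants were used to make stationary payoffs multilinear in \cite{attia}. Making new coins from coins of unknown bias is the subject of Bernoulli factories \cite{keane}, and Mossel and Peres \cite{mossel} proved that finite automata produce exactly the functions from $(0,1)$ to $(0,1)$ that are rational over $\Q$. In our setting, the coin is chosen by an adversary who knows the automaton, and every toss is an action that affects the payoff.

\section{Preliminary}

\subsection{Notations}
We write $x_+=\max(x,0)$, and $q$ is the H\"older conjugate of $p$. A rational $p$ is always written $p=n/k$ in lowest terms. For a kernel $P$, the row $P(\cdot|s,a)$ is $P_{s,a}$, and $P_s$ is the array of all rows at state $s$. A kernel is \emph{positive} if all its entries are. An unmarked norm is Euclidean. A \emph{real embedding} of a field $\F$ is a field homomorphism $\tau:\F\to\R$. It is injective, fixes $\Q$, and acts on arrays entrywise.

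\subsection{Robust Markov Decision Processes}
An \emph{instance} has finite state and action spaces $\mathcal S,\mathcal A$, a nominal kernel $P_0$, a reward $R_0$, an initial distribution $\mu$, a discount $\gamma\in(0,1]$, radii $\beta_s>0$ and an exponent $p\in[1,\infty]$. Its uncertainty set is
\[
\cU=\Big\{P \Bigm| \sum_{s'}P(s'|s,a)=1,\quad \lVert P_s-P_{0,s}\rVert_p\le\beta_s,\quad\forall s,a\Big\}.
\]
This is the set $\cU^{\texttt s}_p$ of \cite{kumar} without reward noise. We assume the radii are so small that every $P\in\cU$ is positive. The instance is \emph{rational} if $P_0,R_0,\mu,\gamma,\beta$ are rational and $p\in\Q\cup\{\infty\}$.

The optimal robust Bellman operator is
\[
(\cT^*v)(s)=\max_{\pi_s}\min_{P\in\cU}\sum_a\pi(a|s)\big[R_0(s,a)+\gamma\langle P_{s,a},v\rangle\big].
\]
We fix a vector $v$ and a number $\zeta$ with $\cT^*v=v+\zeta\one$. For $\gamma<1$, we take the optimal robust value function and $\zeta=0$. For $\gamma=1$, choose a rational $\gamma'\in(0,1)$ with $P_{s,a}\ge(1-\gamma')\mu$ throughout $\cU$. We then take the fixed point of the $\gamma'$-contraction $v\mapsto\cT^*v-(1-\gamma')\langle\mu,v\rangle\one$. Define the advantages and the $q$-variance by
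\[
A_P(s,a)=R_0(s,a)+\gamma\langle P_{s,a},v\rangle-v(s)-\zeta,\qquad A=A_{P_0},\qquad \kappa=\min_{\omega\in\R}\lVert v-\omega\one\rVert_q .
\]
The instance is \emph{regular} if $1<p<\infty$ and $\kappa>0$. A pair $(s,a)$ is \emph{active} if $A(s,a)>0$.

\begin{proposition}[\cite{kumar}, Lemma 1 and Theorems 2, 3, 5]\label{prop:known}
We have
\[
\kappa=\max\{\langle u,v\rangle\mid \lVert u\rVert_p\le1,\ \langle u,\one\rangle=0\},\qquad \lVert A(s,\cdot)_+\rVert_p=\gamma\beta_s\kappa .
\]
In a regular instance, the maximum in $\cT^*v$ is attained by the threshold policy
\[
\pi^*(a|s)\propto A(s,a)_+^{p-1}.
\]
Otherwise it is attained by a policy $\pi^*$ that is uniform on a set of actions in each state.
\end{proposition}

These statements concern one application of $\cT^*$ to an arbitrary vector, so they also hold for $\gamma=1$.

\subsection{Finite-State Controllers}
The adversary chooses one kernel $P\in\cU$ and keeps it. Each episode starts in a state drawn from $\mu$. After action $a$ in state $s$, the next state is drawn from $P_{s,a}$ with probability $\gamma$, and otherwise a new episode starts. The overall transition law is $\bar P_{s,a}=\gamma P_{s,a}+(1-\gamma)\mu$.

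\begin{definition}
A \emph{controller} $\cC$ has a finite memory set and an initial memory. Its \emph{configuration} consists of the current state, a flag that marks the start of an episode, and the memory. In each configuration, it draws an action and the next memory from a fixed law with rational probabilities. It is \emph{deterministic} if these probabilities are $0$ or $1$. It is \emph{forgetful} if it ignores its memory at the start of each episode.
\end{definition}

The configurations form a finite Markov chain. Hence the frequencies and the gain
\[
d^\cC_P(s,a)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pr(s_t=s,a_t=a),\qquad g^\cC_P=\langle d^\cC_P,R_0\rangle
\]
exist. We use the same notation for stationary policies, and write $d(s)=\sum_ad(s,a)$.

For $\gamma=1$, the gain is the usual average reward \cite{gcpv}. For $\gamma<1$, it is $1-\gamma$ times the long-run return per episode. In particular, for a stationary policy or a forgetful controller it is $1-\gamma$ times the discounted return studied in \cite{kumar}.

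Let $g^*=\zeta+(1-\gamma)\langle\mu,v\rangle$. The flow equations $d(s')=\sum_{s,a}d(s,a)\bar P(s'|s,a)$ give
\begin{equation}\label{eq:gap}
g^\cC_P-g^*=\langle d^\cC_P,A_P\rangle .
\end{equation}
Since $\langle\pi^*_s,A_P(s,\cdot)\rangle\ge0$ on $\cU$, the policy $\pi^*$ guarantees $g^*$. By the minimax theorem, some $P\in\cU$ has $A_P\le0$, so no controller guarantees more. We call $\cC$ \emph{optimal} if $g^\cC_P\ge g^*$ for all $P\in\cU$.

\section{Method}

In this section, the instance is rational and regular. Let $u$ be the maximizer in Proposition \ref{prop:known}, which is unique by strict convexity. The \emph{worst kernel} is
\begin{equation}\label{eq:worst}
P^*_{s,a}=P_{0,s,a}-\frac{A(s,a)_+}{\gamma\kappa}\,u .
\end{equation}
Its entries are algebraic numbers (Lemma \ref{lem:worst}). Let $\F\subset\R$ be the number field they generate.

\subsection{The worst kernel contains the optimal policy}

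The frequencies of a controller are rational functions of the kernel, so against $P^*$ they lie in $\F$. The first result shows that the threshold policy also lies in $\F$, even when its exponent $p-1$ is fractional.

\begin{theorem}[Policy from the kernel]\label{thm:field}
Fix a state $\bar s$ with $u(\bar s)\ne0$, and let
\[
w_{s,a}=\Big(\frac{|P^*(\bar s|s,a)-P_0(\bar s|s,a)|}{\beta_s}\Big)^{1/k}.
\]
Then $w_{s,a}\in\F$ and
\begin{equation}\label{eq:power}
\pi^*(a|s)=\frac{w_{s,a}^{\,n-k}}{\sum_b w_{s,b}^{\,n-k}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $s$, and let $\xi_i\in\F$ be the absolute values of the entries of $(P^*_s-P_{0,s})/\beta_s$. Proposition \ref{prop:known} and $\lVert u\rVert_p=1$ give $\sum_i\xi_i^p=1$. Since $(\xi_i^p)^k\in\F$, an automorphism of $\overline\Q\subset\mathbb C$ that fixes $\F$ multiplies each $\xi_i^p$ by a root of unity $\omega_i$. Thus $\sum_i\omega_i\xi_i^p=\sum_i\xi_i^p$. Taking real parts shows that $\omega_i=1$ whenever $\xi_i\neq0$. Hence $\xi_i^p\in\F$.

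So both $w_{s,a}^k$ and $w_{s,a}^n$ lie in $\F$, and $\gcd(n,k)=1$ gives $w_{s,a}\in\F$. Finally, $w_{s,a}^k$ is proportional to $A(s,a)_+$ and $p-1=(n-k)/k$, which gives \eqref{eq:power}.
\end{proof}

\subsection{Conjugates of the worst kernel}

By Theorem \ref{thm:field}, a real embedding $\tau$ of $\F$ can be applied to both $P^*$ and $\pi^*$. The rows of $\tau P^*$ and $\tau\pi^*$ still sum to one, but their entries may be negative. Our main technical result says that these signs decide the question.

\begin{theorem}[Conjugate criterion]\label{thm:criterion}
For a rational regular instance, the following are equivalent.
\begin{enumerate}
\item Some controller is optimal.
\item Some deterministic controller is optimal.
\item Every real embedding $\tau$ of $\F$ with $\tau P^*\ge0$ satisfies $\tau\pi^*\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
The full proof is in Appendix \ref{app:main}. An optimal controller must reproduce $\pi^*$ against $P^*$. This is a polynomial identity over $\Q$, so it is preserved by $\tau$, and this gives statement 3.

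Conversely, a deterministic controller can mix deterministic stationary policies with weights that are any positive polynomials in the unknown kernel, with rational coefficients. We choose polynomials that imitate $\pi^*$ to high order at $P^*$ and approximately elsewhere. Their values at the other conjugates are forced, and statement 3 makes them positive. These forced values are harmless, because at a conjugate kernel all policies that use active pairs have the same gain.
\end{proof}

\section{Optimal Controllers}

When $n-k$ is even, \eqref{eq:power} is a ratio of sums of squares, so it is nonnegative under every real embedding. When $n-k$ is odd, a sign can change.

\begin{theorem}[Parity law]\label{thm:parity}
Fix a rational $\gamma\in(0,1]$ and a rational $p\geq1$.
\begin{enumerate}
\item If $p$ is a ratio of odd integers, every rational instance has an optimal deterministic controller. The same holds for $p=\infty$.
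\item Otherwise, some rational instance with two states and three actions has no optimal controller, deterministic or not.
\end{enumerate}
\end{theorem}

\begin{proof}
For a regular instance, part 1 follows from \eqref{eq:power} and Theorem \ref{thm:criterion}. For any other instance, $\pi^*$ has rational probabilities, and Lemma \ref{lem:counter} makes it deterministic. Part 2 is proved in Appendix \ref{app:example}.
\end{proof}

The next result shows that part 1 depends on persistent memory and on rational data.

\begin{theorem}[Limits]\label{thm:limits}
Fix a rational $\gamma\in(0,1]$ and a rational $p>1$.
\begin{enumerate}
\item If $\gamma<1$, some rational instance has no optimal forgetful controller.
\item There is a family of instances that differ only in one reward parameter, which ranges over a real interval, such that each controller is optimal for only finitely many members. The members with a rational parameter are rational instances.
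\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:example}. There are only countably many controllers. So for $p=3$, an optimal controller exists for every rational value of the parameter and for almost no real value. Moreover, the size of an optimal deterministic controller cannot be bounded in terms of $|\mathcal S|$, $|\mathcal A|$, $\gamma$ and $p$. Table \ref{tb:summary} collects the answers.

\begin{table}[ht]
\caption{Does every rational instance have an optimal controller?}
\label{tb:summary}
\centering
\begin{tabular}{llll}
\toprule
$p$ & One discounted & Repeated episodes & Remark\\
 & episode & or average reward & \\
\midrule
$1,\ \infty$ & Yes & Yes & Rational policy\\
$3,\ 5,\ \frac53,\ \frac75,\dots$ & No & Yes & Even power in \eqref{eq:power}\\[2pt]
$2,\ 4,\ \frac32,\ \frac43,\dots$ & No & No & Odd power in \eqref{eq:power}\\
\bottomrule
\end{tabular}
\end{table}

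\section{Example}\label{sec:example}

One family gives all the negative results. Let $p>1$ be rational. Take states $0,1$, actions $a_1,a_2,a_3$, uniform $\mu$, and
\[
P_{0,s,a}=(\tfrac12,\tfrac12),\qquad R_0(s,a)=s+\gamma\epsilon\,\one(a=a_1),\qquad \beta_s=z\epsilon\le\tfrac14,
\]
where $\epsilon,z>0$ and $z^p>2$.

The two states differ only by a unit of reward, so $v(1)-v(0)=1$. Hence $\kappa=2^{-1/p}$ and $u=2^{-1/p}(-1,1)$. By \eqref{eq:worst}, $P^*(1|s,a_i)=\frac12-b_i$ with $b_i=A(s,a_i)_+/\gamma$. Here $b_2=b_3$ and $2(b_1^p+2b_2^p)=(z\epsilon)^p$. If $b_2=0$, then $b_1\le\epsilon$, which contradicts $z^p>2$. So all actions are active and $b_1-b_2=\epsilon$. With $w=(b_2/b_1)^{1/k}$, we get
\begin{equation}\label{eq:example}
b_1=\frac{\epsilon}{1-w^k},\qquad b_2=b_3=\frac{\epsilon w^k}{1-w^k},\qquad \pi^*_s\propto(1,w^{n-k},w^{n-k}).
\end{equation}
The number $w$ is the unique root in $(0,1)$ of $H(\cdot,z)$, where
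\[
H(W,Z)=2^k(1+2W^n)^k-Z^n(1-W^k)^n .
\]
For fixed $z$, it does not depend on $\epsilon$ or $\gamma$.

For instance, take $p=2$, $z=5/3$ and $\epsilon=1/10$. Then $11w^2+50w-7=0$, so an optimal controller must use $a_2$ and $a_1$ in the ratio $(-25+3\sqrt{78})/11$ against $P^*$. Changing the sign of $\sqrt{78}$ turns $P^*$ into another positive kernel. Against that kernel, the same controller would have to use the two actions in the ratio $(-25-3\sqrt{78})/11$, which is negative.

\section{Conclusion and future work}

We determined when a finite machine can match the threshold policy of an \texttt{s}-rectangular $L_p$ robust MDP. For one instance, the answer is given by the signs of the conjugates of $(P^*,\pi^*)$. For a whole norm, it is given by the parity of $p$.

Our construction gives no useful bound on the size of the controller, and it would be interesting to know whether its memory can be polynomial in the bit length of the instance. We have not treated reward noise, forbidden transitions or irrational $p$.

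\appendix

\section*{Guide to the appendix}
\begin{enumerate}
\item Section \ref{app:freq} describes the worst kernel and the frequencies of optimal controllers.
\item Section \ref{app:mixing} builds deterministic controllers from polynomials.
\item Section \ref{app:main} proves Theorem \ref{thm:criterion}.
\item Section \ref{app:example} proves the negative results.
\end{enumerate}
Throughout, $\gamma$ and $\mu$ are rational and $r=\max(p,2)$. The letter $c$ denotes a positive constant that may depend on the instance and may change between formulas.

\section{Worst Kernel and Frequencies}\label{app:freq}

\begin{lemma}[Worst kernel]\label{lem:worst}
In a regular instance, $P^*\in\cU$, $A_{P^*}=\min(A,0)$, and
\begin{equation}\label{eq:growth}
\langle\pi^*_s,A_P(s,\cdot)\rangle\ge c\,\lVert P_s-P^*_s\rVert^r,\qquad\forall P\in\cU,\ \forall s.
\end{equation}
If the instance is rational, the entries of $P^*$ are algebraic.
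\end{lemma}

\begin{proof}
We have $\lVert u\rVert_p=1$ and $\langle u,v\rangle=\kappa$. So \eqref{eq:worst} and Proposition \ref{prop:known} give $\lVert P^*_s-P_{0,s}\rVert_p=\beta_s$ and $A_{P^*}=A-A_+$.

Fix $s$, and put $\xi=(P_s-P_{0,s})/\beta_s$ and $\xi^*=(P^*_s-P_{0,s})/\beta_s$. On arrays with zero row sums, define the linear form
\[
L(\xi)=-\gamma\beta_s\sum_a\pi^*(a|s)\langle\xi_a,v\rangle.
\]
Since $A_{P^*}$ vanishes on active pairs, the left side of \eqref{eq:growth} is $L(\xi^*)-L(\xi)$. It is nonnegative on $\cU$. Hence the maximum of $L$ on the unit $L_p$ ball of this subspace is $L(\xi^*)=\langle\pi^*_s,A(s,\cdot)\rangle>0$.

By uniform convexity \cite{hanner}, any two points of the unit ball satisfy $\lVert(\xi+\xi^*)/2\rVert_p\le1-c\lVert\xi-\xi^*\rVert^r$. Therefore
\[
\tfrac12\big(L(\xi)+L(\xi^*)\big)\le L(\xi^*)\big(1-c\lVert\xi-\xi^*\rVert^r\big),
\]
which gives \eqref{eq:growth}.

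In a rational instance, $(v,\zeta,\kappa,u)$ is the unique solution of a first-order formula over the reals with rational coefficients. By the Tarski--Seidenberg theorem its entries are algebraic, and so are those of $P^*$.
\end{proof}

\begin{lemma}[Rationality]\label{lem:rational}
Fix a controller. On positive kernels, $d^\cC_P(s,a)$ is a ratio of polynomials in $P$ with rational coefficients, and the denominator does not vanish. The set of pairs with $d^\cC_P(s,a)=0$ is the same for all positive $P$.
\end{lemma}

\begin{proof}
The chain of configurations has the same graph for all positive $P$. So it has the same recurrent classes, and the same ones are reachable. This proves the second claim. The absorption probabilities and the invariant law of each class solve nonsingular linear systems whose coefficients are affine in $P$ over $\Q$. Cramer's rule gives the first claim.
\end{proof}

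\begin{lemma}[Matching]\label{lem:match}
In a regular instance, every optimal controller satisfies $d^\cC_{P^*}(s)>0$ and
\[
d^\cC_{P^*}(s,a)=\pi^*(a|s)\,d^\cC_{P^*}(s),\qquad\forall s,a.
\]
\end{lemma}

\begin{proof}
Write $d_P=d^\cC_P$. The flow equations give $d_{P^*}(s)>0$. By \eqref{eq:gap} and optimality, $\langle d_{P^*},\min(A,0)\rangle\ge0$. So $d_{P^*}$ vanishes wherever $A<0$, and by Lemma \ref{lem:rational} so does $d_P$ for every positive $P$. Thus $\langle d_P,A_{P^*}\rangle=0$, and
\[
0\le g^\cC_P-g^*=\gamma\sum_{s,a}d_P(s,a)\langle P_{s,a}-P^*_{s,a},v\rangle,\qquad\forall P\in\cU .
\]
Take $P=P^*+t(P'-P^*)$ with $P'\in\cU$, divide by $t$, and let $t\downarrow0$. By continuity of $d_P$,
\[
\sum_{s,a}d_{P^*}(s,a)\langle P'_{s,a}-P^*_{s,a},v\rangle\ge0.
\]
Let $P'$ agree with $P^*$ except at one state $s$. There, set $P'_{s,a}=P_{0,s,a}-y_au/(\gamma\kappa)$, where $\lVert y\rVert_p\le\lVert A(s,\cdot)_+\rVert_p$. We obtain
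\[
\langle d_{P^*}(s,\cdot),A(s,\cdot)_+\rangle\ge\langle d_{P^*}(s,\cdot),y\rangle
\]
for all such $y$. So H\"older's inequality is tight for the left side, which means that $d_{P^*}(s,\cdot)\propto A(s,\cdot)_+^{p-1}$.
\end{proof}

\section{Polynomial Mixing Lemma}\label{app:mixing}

\subsection{Removing rational coins}

\begin{lemma}[Counters]\label{lem:counter}
Suppose that, for each positive $P$, the frequencies of a controller are the same from every initial configuration. Then one deterministic controller has these frequencies for all positive $P$.
\end{lemma}

\begin{proof}
For each configuration $y$, write the law of the controller's choice as the uniform law on a finite list, with repetitions. Add a counter for $y$ that runs cyclically through this list on successive visits to $y$. The result is a deterministic controller.

Fix $P$, and let $\nu(y)$ be the limiting frequency of the old configuration $y$ in the new process. Up to any time, the number of uses of a choice at $y$ differs by a bounded amount from its old probability times the number of visits to $y$. Given the past, the law of the next state and flag depends only on the current state and action. Taking expectations and time averages shows that $\nu$ is invariant for the old chain. It also shows that the new state-action frequencies are those of the old chain started from $\nu$. By assumption, these are the required frequencies.
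\end{proof}

The assumption holds for a stationary policy with rational probabilities, because $\bar P$ is positive.

\subsection{Excursions}

For the rest of this section, the instance is regular. Let $\cD$ be the set of deterministic stationary policies that use only active pairs. For $f\in\cD$, put $\pi^*(f)=\prod_s\pi^*(f(s)|s)>0$.

The controllers we build use only active pairs, so the inactive rows do not affect their gain. Replacing these rows by the nominal ones keeps a kernel in $\cU$ and does not change $P^*$. In this section, and in the proof of $3\Rightarrow2$ below, we therefore fix the inactive rows at their nominal values, also within $\cU$. Let $\cK$ be the compact set of all such kernels, positive or not. Polynomials in $P$ are polynomials in the entries of the active rows.

Fix a state $o$. An \emph{excursion} runs from a visit to $o$ until just before the next one. For a stationary policy $\pi$ and a positive $P$, let $x^\pi_P(s,a)$ be the expected number of uses of $(s,a)$ in an excursion. Then $d^\pi_P=x^\pi_P/\lVert x^\pi_P\rVert_1$.

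Let $K^\pi$ be the state transition matrix of $\pi$ under $\bar P$, with column $o$ set to zero. Define the polynomial $D^\pi(P)=\det(I-K^\pi)$. It is positive on positive kernels, where $K^\pi$ has spectral radius less than one. For $f\in\cD$, the coefficients of $D^f$ are rational.

\begin{lemma}[Mixture weights]\label{lem:weights}
For every positive $P\in\cK$,
\[
x^{\pi^*}_P=\sum_{f\in\cD}\lambda_f(P)\,x^f_P,\qquad\text{where}\quad \lambda_f(P)=\frac{\pi^*(f)D^f(P)}{\sum_{f'\in\cD}\pi^*(f')D^{f'}(P)} .
\]
\end{lemma}

\begin{proof}
We have $x^\pi_P(s,a)=\pi(a|s)\,(I-K^\pi)^{-1}(o,s)$. So $D^\pi x^\pi_P(s,a)$ is $\pi(a|s)$ times a cofactor of $I-K^\pi$ that omits row $s$. Each row $s'$ of this matrix is the $\pi_{s'}$-average of the rows given by single actions. Multilinearity of determinants gives
\[
D^{\pi^*}=\sum_f\pi^*(f)D^f,\qquad D^{\pi^*}x^{\pi^*}_P=\sum_f\pi^*(f)D^fx^f_P .\qedhere
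\]
\end{proof}

\subsection{Realizing polynomial weights}

\begin{lemma}[Polynomial mixing]\label{lem:mixing}
Let $(\Lambda_f)_{f\in\cD}$ be polynomials with rational coefficients that sum to the constant $1$ and are positive on $\cK$. Then there is a deterministic controller that uses only active pairs and satisfies
\[
d^\cC_P\propto\sum_{f\in\cD}\Lambda_f(P)\,x^f_P\qquad\text{for every positive }P\in\cK.
\]
\end{lemma}

\begin{proof}
\emph{Unbiased weights.} Choose a rational $\eta\in(0,1)$ so small that
\[
\Lambda'_f=\frac{\Lambda_f-\eta/|\cD|}{1-\eta}
\]
is positive on $\cK$ for all $f$. A \emph{table} $Y$ lists $N$ next states for each active pair $e$. Let $N_{e,s'}$ count the occurrences of $s'$ in the list of $e$. In $\Lambda'_f$, replace each monomial
\[
\prod_e\prod_{s'}P_e(s')^{j_{e,s'}}\qquad\text{by}\qquad\prod_e\frac{\prod_{s'}(N_{e,s'})_{j_{e,s'}}}{(N)_{j_e}},
\]
where $j_e=\sum_{s'}j_{e,s'}$ and $(N)_j=N(N-1)\cdots(N-j+1)$. Call the result $\ell(f|Y)$.

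These numbers are rational and sum to one over $f$. Uniformly in $Y$, they differ by $O(1/N)$ from the values of $\Lambda'_f$ at the empirical kernel, which lies in $\cK$. Fix $N$ so large that they are all positive. If the entries of $Y$ are independent and those listed for $e$ have law $P_e$, then the factorial moments of the multinomial law give
\begin{equation}\label{eq:unbiased}
\mathbb E\,\ell(f|Y)=\Lambda'_f(P).
\end{equation}

\emph{The controller.} The memory holds a complete table $Y$, a partly filled table, the last state-action pair, a policy $f\in\cD$, and a bit that marks tests. The controller follows $f$ throughout each excursion. At the start of an excursion it chooses between two options.
\begin{itemize}
\item With probability $\eta$, it runs a \emph{test}. It draws $f$ uniformly. It appends the outcome of each transition that is not a restart to the relevant list of the partial table, unless that list is full.
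\item With probability $1-\eta$, it draws $f$ from $\ell(\cdot|Y)$ and records nothing.
\end{itemize}
If the partial table is complete at the end of an excursion, it replaces $Y$, and an empty table is started.

\emph{Its frequencies.} Fix a positive $P$ and any initial configuration. A \emph{stage} is a period that ends at a replacement of $Y$. Consider a stage that starts with an empty table, and let $T$ be its number of tests. Each test records any given active pair with a fixed positive probability, so $\mathbb ET<\infty$.

We may draw the outcomes of these test transitions in advance, as an independent sequence with law $P_e$ for each pair $e$. The completed table consists of the first $N$ terms of each sequence. So it has the law required in \eqref{eq:unbiased}, and it is independent of all earlier stages.

From the third stage on, the stored table $Y$ has this law. The tests and the decisions to test do not use $Y$. Hence the number of other excursions in the stage is independent of $Y$, and its mean is $\frac{1-\eta}{\eta}\mathbb ET$. By Wald's identity, the expected number of excursions in the stage that use $f$ is
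\[
\mathbb ET\Big(\frac1{|\cD|}+\frac{1-\eta}{\eta}\Lambda'_f(P)\Big)=\frac{\mathbb ET}{\eta}\,\Lambda_f(P).
\]
The stage and the policy of an excursion are both determined before it runs. So the expected vector of state-action counts in the stage is $\frac{\mathbb ET}{\eta}\sum_f\Lambda_f(P)x^f_P$.

These stages are identically distributed. Each is a function of its own fresh randomness and that of the preceding stage. The law of large numbers, applied to the even and the odd stages, gives the stated frequencies. They do not depend on the initial configuration, so Lemma \ref{lem:counter} removes the coins.
\end{proof}

\section{Conjugate Criterion (Main)}\label{app:main}

In this section, the instance is rational and regular. We first show that rational coefficients suffice to imitate coefficients in $\F$ near $P^*$.

\begin{lemma}[Rational interpolation]\label{lem:hermite}
Let $\lambda$ be a rational function with coefficients in $\F$ whose denominator is nonzero at $P^*$. For every integer $M\ge1$, some polynomial $B$ with rational coefficients satisfies
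\[
B(P)-\lambda(P)=O(\lVert P-P^*\rVert^M)\qquad\text{as }P\to P^*.
\]
\end{lemma}

\begin{proof}
First let $\lambda$ be a constant $\theta\in\F$. Since $P^*$ is algebraic, $\theta=G(P^*)$ for some $G\in\Q[P]$. Let $\theta_1,\dots,\theta_m$ be the complex roots of the minimal polynomial of $\theta$, which are distinct. By Hermite interpolation, there is a unique polynomial $J\in\overline\Q[t]$ of degree less than $mM$ with
\[
J(t)\equiv\theta_i\pmod{(t-\theta_i)^M},\qquad i=1,\dots,m.
\]
Every automorphism of $\overline\Q$ permutes these conditions, and so fixes $J$. Hence $J\in\Q[t]$, and $B=J\circ G$ works.

In general, the Taylor polynomial of $\lambda$ at $P^*$ of degree $M-1$ lies in $\F[P]$. Replace each of its coefficients by the polynomial just constructed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
The implication $2\Rightarrow1$ is immediate. Note that $\tau P^*\ge0$ implies that $\tau P^*$ is a positive kernel, because $\tau$ is injective and preserves row sums.

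\medskip\noindent\textbf{Proof of $1\Rightarrow3$.} Let $\cC$ be optimal and $\tau P^*\geq0$. By Lemma \ref{lem:rational}, $\tau d^\cC_{P^*}=d^\cC_{\tau P^*}$. Applying $\tau$ to Lemma \ref{lem:match} gives
\[
\tau\pi^*(a|s)=\frac{d^\cC_{\tau P^*}(s,a)}{d^\cC_{\tau P^*}(s)}\ge0 .
\]

\medskip\noindent\textbf{Proof of $3\Rightarrow2$.} We use the conventions of Section \ref{app:mixing}. The inactive rows of $P^*$ are rational, so they are fixed by every $\tau$, and the active rows generate $\F$. For $f\in\cD$ and positive $P$, define the continuous function
\[
X_f(P)=\langle x^f_P,A_P\rangle=\lVert x^f_P\rVert_1\,(g^f_P-g^*).
\]
By \eqref{eq:gap}, it suffices to find polynomials as in Lemma \ref{lem:mixing} such that
\begin{equation}\label{eq:goal}
\sum_f\Lambda_f(P)X_f(P)\ge0,\qquad\forall P\in\cU.
\end{equation}
Let $V$ be the finite set of points $\tau P^*$ that lie in $\cK$. It contains $P^*$.

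\emph{Step 1: The weights of $\pi^*$ leave a margin.} The expected number of visits to each state in an excursion is bounded below on $\cU$ by a positive constant. Lemmas \ref{lem:worst} and \ref{lem:weights} therefore give
\begin{equation}\label{eq:margin}
\sum_f\lambda_f(P)X_f(P)=\langle x^{\pi^*}_P,A_P\rangle\ge c\,\lVert P-P^*\rVert^r,\qquad\forall P\in\cU .
\end{equation}

\emph{Step 2: Any weights are safe at the other conjugates.} Let $P'=\tau P^*\in\cU$ with $P'\ne P^*$. Since $A_{P^*}$ vanishes on active pairs, $g^f_{P^*}=g^*$ for all $f\in\cD$. The reward is rational, so Lemma \ref{lem:rational} gives $g^*\in\F$ and $g^f_{P'}=\tau g^*$ for all $f\in\cD$. Thus all the numbers $X_f(P')$ have the same sign. By \eqref{eq:margin}, they are all positive.

\emph{Step 3: Rational weights near $V$.} Fix an integer $M>r$. By Theorem \ref{thm:field}, each $\lambda_f$ has coefficients in $\F$. Lemma \ref{lem:hermite} gives $B_f\in\Q[P]$ with
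\begin{equation}\label{eq:jet}
B_f(P)-\lambda_f(P)=O(\lVert P-P^*\rVert^M).
\end{equation}
Since $\sum_f\lambda_f=1$, adding $1-\sum_fB_f$ to one of them preserves \eqref{eq:jet}. So we may assume that $\sum_fB_f=1$. At a point $\tau P^*\in V$,
\[
B_f(\tau P^*)=\tau\big(\lambda_f(P^*)\big)=\frac{\tau(\pi^*(f))\,D^f(\tau P^*)}{\sum_{f'}\tau(\pi^*(f'))\,D^{f'}(\tau P^*)}>0 .
\]
Here $\tau(\pi^*(f))$ is nonnegative by statement 3, and it is nonzero because $\tau$ is injective.

\emph{Step 4: Continuous weights on $\cK$.} Choose disjoint closed balls around the points of $V$, so small that the following hold.
\begin{itemize}
\item All $B_f$ are positive on every ball.
\item A ball whose center is outside $\cU$ does not meet $\cU$.
\item On a ball whose center is in $\cU\setminus\{P^*\}$, all $X_f$ are positive at the points of $\cU$. This is possible by Step 2.
\item At the points of $\cU$ in the ball around $P^*$, the quantity $|\sum_f(B_f-\lambda_f)X_f|$ is at most half the right side of \eqref{eq:margin}. This is possible by \eqref{eq:jet}, since $M>r$.
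\end{itemize}
Let $\tilde\lambda_f$ be $\lambda_f$ composed with the Euclidean projection of $\cK$ onto the convex set $\cU$. Let $\chi:\cK\to[0,1]$ be continuous, equal to $1$ near $V$, and equal to $0$ outside the balls. Put
\[
\psi_f=\chi B_f+(1-\chi)\tilde\lambda_f .
\]
These functions are continuous and positive on $\cK$. They sum to one and agree with $B_f$ near $V$. By \eqref{eq:margin}, the choice of the balls and compactness,
\begin{equation}\label{eq:margin2}
\sum_f\psi_f(P)X_f(P)\ge c\,\lVert P-P^*\rVert^r,\qquad\forall P\in\cU .
\end{equation}

\emph{Step 5: Polynomial weights on $\cK$.} Let $G_1,\dots,G_j$ generate the ideal of polynomials in $\Q[P]$ that vanish at $P^*$. The quotient by this ideal is $\F$. So the real common zeros of the $G_i$ are exactly the points $\tau P^*$, where $\tau$ is a real embedding. Put $h=\sum_iG_i^{2M}$. On $\cK$, this polynomial vanishes only on $V$, and it satisfies $0\le h(P)\le C\lVert P-P^*\rVert^r$ for a constant $C$.

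The functions $(\psi_f-B_f)/h$, extended by zero on $V$, are continuous on $\cK$ and sum to zero. Given $\delta>0$, the Weierstrass theorem gives polynomials $\varphi_f$ with rational coefficients that are within $\delta$ of them on $\cK$. We can arrange that $\sum_f\varphi_f=0$, by approximating within $\delta/2$ and subtracting the mean. Define
\[
\Lambda_f=B_f+h\,\varphi_f .
\]
These polynomials have rational coefficients and sum to $1$. On $\cK$, they satisfy
\[
|\Lambda_f(P)-\psi_f(P)|\le\delta h(P)\le C\delta\lVert P-P^*\rVert^r .
\]
For small $\delta$, they are positive on $\cK$. The $X_f$ are bounded on $\cU$, so for small $\delta$, \eqref{eq:margin2} also implies \eqref{eq:goal}.
\end{proof}

\section{Negative Results}\label{app:example}

We use the family of Section \ref{sec:example}, with $p=n/k>1$. We need Hilbert's irreducibility theorem in the following form \cite[Chapter 9]{lang}. If $H\in\Q[W,Z]$ is irreducible and has positive degree in $W$, then the rationals $z$ for which $H(W,z)$ is irreducible over $\Q$ are dense in $\R$.

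\begin{lemma}\label{lem:irreducible}
There is a rational $z>0$ with $2<z^p<4$ such that $H(W,z)$ is irreducible over $\Q$ and has degree $nk$.
\end{lemma}

\begin{proof}
The polynomials $1+2W^n$ and $1-W^k$ have simple roots and no common root. So
\[
\Phi(W)=\frac{2^k(1+2W^n)^k}{(1-W^k)^n}
\]
has a zero of order exactly $k$. Suppose that $Z^n-\Phi$ has a monic factor over $\Q(W)$ of degree $j$ with $0<j<n$. The constant term $E$ of this factor satisfies $E^n=\pm\Phi^j$. Comparing orders at the zero gives $n\mid jk$, which contradicts $\gcd(n,k)=1$.

So $H$ is irreducible over $\Q(W)$. Its two coefficients in $\Q[W]$ are coprime, so it is irreducible in $\Q[W,Z]$ by Gauss's lemma. Hilbert's theorem gives $z$. The coefficient of $W^{nk}$ in $H(W,z)$ is $4^k-(-1)^nz^n$, which is positive because $z^n<4^k$.
\end{proof}

In the next two proofs, we fix this $z$ and take $\epsilon$ rational. By Theorem \ref{thm:field} and \eqref{eq:example}, $\F=\Q(w)$. Each complex root $w'$ of $H(W,z)$ defines an embedding $\tau:\F\to\mathbb C$ with $\tau w=w'$. Neither $w$ nor $w'$ depends on $\epsilon$, so \eqref{eq:example} gives
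\begin{equation}\label{eq:close}
P^*=P_0+O(\epsilon),\qquad \tau P^*=P_0+O(\epsilon).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:parity}, part 2]
Exactly one of $n$ and $k$ is even, so $p>1$ and $n-k$ is odd. We have $H(0,z)=2^k-z^n<0$. If $k$ is even, then $H(-1,z)=2^k>0$. If $n$ is even, then $H(W,z)$ has even degree and a positive leading coefficient. In both cases it has a root $w'<0$.

Let $\tau$ be the corresponding real embedding. By \eqref{eq:close}, $\tau P^*$ is positive for small $\epsilon$. However,
\[
\frac{\tau\pi^*(a_2|s)}{\tau\pi^*(a_1|s)}=(w')^{n-k}<0 .
\]
By Theorem \ref{thm:criterion}, no controller is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}, part 1]
The degree of $w$ is $nk>n-k\ge1$, so $w^{n-k}$ is irrational. Hence so is
\[
\theta=\pi^*(a_1|s)=\frac1{1+2w^{n-k}}.
\]
Fix an embedding $\tau:\F\to\mathbb C$ with $\tau\theta\ne\theta$.

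Consider a forgetful controller and the triples (state, action, next memory). Let $\nu$ be their law at the first step of an episode, and let $L(P)$ be their transition matrix within an episode. The law $\nu$ is rational, and $L(P)$ is linear in $P$ over $\Q$. Let $y$ be the indicator of the triples with action $a_1$. By the renewal-reward theorem, the frequency of $a_1$ is
\[
\phi(P)=(1-\gamma)\,\nu^\top(I-\gamma L(P))^{-1}y .
\]

Let $P$ be a complex array whose rows are within $L_1$ distance $\delta\le(1-\gamma)/2$ of those of $P_0$. In the operator norm induced by $L_\infty$, we have $\lVert L(P)-L(P_0)\rVert\le\delta$. So $I-\gamma L(P)$ has an inverse of norm at most $2/(1-\gamma)$. The resolvent identity gives
\[
|\phi(P)-\phi(P_0)|\le\frac{2\delta}{1-\gamma},
\]
whatever the controller.

If the controller is optimal, Lemma \ref{lem:match} gives $\phi(P^*)=\theta$, and hence $\phi(\tau P^*)=\tau\theta$. By \eqref{eq:close}, $|\theta-\tau\theta|=O(\epsilon)$, with a constant that does not depend on the controller. The left side is positive and does not depend on $\epsilon$. So for small $\epsilon$, no forgetful controller is optimal.
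\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}, part 2]
Fix $\beta_s=\frac14$, and let $\epsilon$ range over $(0,2^{-1/p}/4)$, so that $z=1/(4\epsilon)$ satisfies $z^p>2$. Only the reward depends on $\epsilon$. In terms of $w\in(0,1)$, Section \ref{sec:example} gives
\[
b_1=\tfrac14(2+4w^n)^{-1/p},\qquad b_2=b_3=w^kb_1,\qquad \epsilon=b_1-b_2 .
\]
These formulas define a positive kernel $P(w)$ that is real analytic on a neighborhood of $[0,1]$.

Suppose that one controller is optimal for infinitely many $\epsilon$. By Lemmas \ref{lem:rational} and \ref{lem:match}, the function
\[
w\mapsto d^\cC_{P(w)}(0,a_2)-w^{n-k}\,d^\cC_{P(w)}(0,a_1)
\]
is analytic near $[0,1]$ and has infinitely many zeros in $[0,1]$. So it vanishes identically, and $w=0$ gives $d^\cC_{P(0)}(0,a_2)=0$. By Lemma \ref{lem:rational}, $d^\cC_P(0,a_2)=0$ for all positive $P$. This contradicts Lemma \ref{lem:match}, because $\pi^*(a_2|0)>0$.
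\end{proof}

\end{document}
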